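\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\T}{\mathcal T}
\newcommand{\Lag}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}

\begin{document}

\title{Linearized ADMM with a Summable Objective Error:\\ an Optimal Nonergodic Analysis beyond $O(1/K)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For separable linearly constrained convex problems, the accelerated ADMM of Li and Lin has an $O(1/K)$ nonergodic rate in the objective and in the constraint, and later methods reach $o(1/K)$. Neither bound keeps the total objective error finite. Under the assumptions of Li and Lin, we give a method whose outputs satisfy $|F(x^K)-F^*|\le\varepsilon_K$ and have squared KKT residual at most $\varepsilon_K/K$, where $\varepsilon_K$ is nonincreasing and $\sum_K\varepsilon_K\le cD^2$. Here $D$ is the initial distance to a KKT point and $c$ is an absolute constant. Under a H\"older error bound of unknown order $q\in(0,1)$, the same method has KKT residual $O(K^{-1/(1-q)})$ and the polynomially smaller objective error $O(K^{-(1+q)/(1-q)})$. We also show that every nonincreasing summable sequence is a lower bound for every deterministic first-order method on some instance, and that the exponent $(1+q)/(1-q)$ is optimal.
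\end{abstract}

\section{Introduction}

The subject of this paper is the convex program
\begin{equation}\label{problem}
\min_{x_1,x_2}\ \sum_{i=1}^2\big(f_i(x_i)+h_i(x_i)\big),\quad s.t.\quad A_1x_1+A_2x_2=b.
\end{equation}
Each $f_i$ is convex with an $L_i$-Lipschitz gradient, each $h_i$ is closed, proper and convex, and each $A_i$ is a bounded linear operator. The variables lie in real Hilbert spaces, for instance in $\mathbb R^{n_i}$. We write $x=(x_1,x_2)$, $f=f_1+f_2$, $h=h_1+h_2$, $F_i=f_i+h_i$, $F=f+h$ and $Ax=A_1x_1+A_2x_2$. The constraint error is $r(x)=Ax-b$, and the Lagrangian is $\Lag(x,\lambda)=F(x)+\ip{\lambda}{r(x)}$. We assume that a KKT point $(x^*,\lambda^*)$ exists, and put $F^*=F(x^*)$.

The Alternating Direction Method of Multipliers (ADMM) minimizes the augmented Lagrangian over one block at a time and then updates the multiplier. Its linearized version (LADMM) replaces each minimization by a proximal step on $h_i$. Proximal steps are what make an iterate sparse or low-rank in learning problems, so one wants guarantees at these points and not at their averages. We use the following conventions.

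\begin{definition}\label{def-step}
A step consists, for each $i$, of at most one proximal mapping of $h_i$, two gradients of $f_i$, and three products with $A_i$ or $A_i^*$. We denote by $(x^K,\lambda^K)$ the latest output of a method after $K$ steps, with all inner loops counted. A bound at $x^K$ is nonergodic if each block of $x^K$ is the value of a proximal mapping of $h_i$.
\end{definition}

Fix any $\beta>0$ and positive numbers $\alpha_i\ge L_i+2\beta\|A_i\|^2$. The distance from the starting point $(x^0,0)$ to the KKT point, and the KKT residual, are given by
\begin{align*}
D^2&=\sum_{i=1}^2\alpha_i\|x_i^0-x_i^*\|^2+\frac{\|\lambda^*\|^2}{\beta},\\
\res(x,\lambda)^2&=\sum_{i=1}^2\frac{\dist(0,\partial F_i(x_i)+A_i^*\lambda)^2}{\alpha_i}+\beta\|r(x)\|^2 .
\end{align*}

ADMM has an $O(1/K)$ ergodic rate \cite{HY} and a tight $o(1/\sqrt K)$ nonergodic rate \cite{DY}. Li and Lin \cite{LL}, building on Ouyang et al. \cite{OCLP}, obtained $O(1/K)$ in the nonergodic sense for both $|F(x^K)-F^*|$ and $\|r(x^K)\|$. Sabach and Teboulle \cite{ST} extended this to a broad family of Lagrangian methods, and Luo and Zhang \cite{LZ} improved the dependence on $L_i$. For a single $K$ fixed in advance, the order $1/K$ is the best possible \cite{Nem,LL,OX}.

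More can be said about a whole run on one instance. Tran-Dinh and Zhu \cite{TZ} gave primal-dual methods with errors $o(1/(K\sqrt{\log K}))$ along a subsequence. The fast Krasnosel'ski\u{\i}--Mann iteration of Bo\c t and Nguyen \cite{BN} has fixed-point residuals $\delta_K=o(1/K)$ with $\sum_KK\delta_K^2<\infty$. Sun et al. \cite{SYZZ} applied it to preconditioned ADMM and obtained $o(1/K)$ for the KKT residual and the objective error. These are the strongest objective rates that we know for splitting methods on the general problem (\ref{problem}). They allow an error of $1/(K\log K)$ at every step, and hence an infinite total error.

Other recent work goes in different directions. Chen et al. \cite{CSYZZ} found the exact minimax KKT residual for schemes built on the LADMM mapping. Sujanani et al. \cite{SGW} studied the optimal nonergodic complexity of inexact augmented Lagrangian methods. He et al. \cite{HHXF} proved improved rates for accelerated augmented Lagrangian methods, whose subproblems are more expensive than a step of Definition \ref{def-step}.

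\subsection{Contributions}

We construct an LADMM with Summable Error (LADMM-SE). It needs only $x^0$, $\beta$ and the $\alpha_i$. Theorem \ref{thm-main} shows that its nonergodic outputs satisfy
\[
|F(x^K)-F^*|\le\varepsilon_K,\qquad \res(x^K,\lambda^K)^2\le\frac{\varepsilon_K}{K},\qquad \sum_{K=1}^\infty\varepsilon_K\le cD^2
\]
for a nonincreasing sequence $\varepsilon_K$. This implies the $O(1/K)$ and $o(1/K)$ rates above. The summability of the objective error is, to our knowledge, new. Table \ref{table} gives a comparison.

In general the gain over \cite{TZ,SYZZ} is logarithmic. It becomes polynomial under a H\"older error bound of order $q$: the objective error then has exponent $(1+q)/(1-q)$, while the residual has exponent $1/(1-q)$ (Theorem \ref{thm-eb}). Theorem \ref{thm-lower} and Proposition \ref{prop-lower} show that neither objective bound can be improved by a deterministic first-order method.

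\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
\hline\hline
Method & $|F(x^K)-F^*|$ & Implied bound on $\sum_{k\le K}|F(x^k)-F^*|$\\
\hline
ADMM \cite{DY} & $o(1/\sqrt K)$ & $o(\sqrt K)$\\
Li and Lin \cite{LL} & $O(1/K)$ & $O(\log K)$\\
Sun et al. \cite{SYZZ} with \cite{BN} & $o(1/K)$ & $o(\sqrt{\log K})$\\
LADMM-SE & $\le\varepsilon_K=o(1/K)$ & $O(1)$\\
\hline\hline
\end{tabular}
\caption{Nonergodic guarantees for the objective, without strong convexity.}\label{table}
\end{table}

\section{Review of the Accelerated ADMM in \cite{LL}}\label{sec-review}

The method ALADMM-NE of \cite{LL} combines LADMM with extrapolation and a linearly growing penalty. For a parameter $\tau_0\in(1/2,1)$ and $\lambda^0=0$, Theorem 1 of \cite{LL} implies
\begin{equation}\label{LLbound}
|F(x^{K+1})-F^*|\le\frac{5D^2}{1+K(1-\tau_0)},\qquad
\sqrt\beta\,\|r(x^{K+1})\|\le\frac{4D}{1+K(1-\tau_0)} .
\end{equation}
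Its proof rests on the decomposition
\[
F(x)-F^*=\big(\Lag(x,\lambda^*)-F^*\big)-\ip{\lambda^*}{r(x)} .
\]
The first term is nonnegative, and the analysis in \cite{LL} already shows that it is summable. The second term is estimated by $\|\lambda^*\|\|r(x)\|$.

This last estimate cannot give a summable rate for any deterministic method. Indeed, Theorem \ref{thm-lower} shows that $\sup_{k\ge K}\|r(x^k)\|$ can be forced to be at least of order $1/(K\log K)$. We therefore make $r(x^K)$ almost orthogonal to the multiplier. This resembles the use of adjoints to obtain superconvergent functionals in numerical analysis \cite{PG}. The difficulty is to enforce the orthogonality while increasing the number of steps by only a constant factor.

\section{LADMM-SE with a Summable Nonergodic Error}

Section \ref{sec-kink} introduces the penalty that controls the term $\ip{\lambda}{r(x)}$. Section \ref{sec-alg} describes the method, Section \ref{sec-rate} analyzes it, and Section \ref{sec-tips} discusses its scope. The notation $a\lesssim b$ means $a\le cb$ for an absolute constant $c$.

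We replace $x_i$ by $\sqrt{\alpha_i}\,x_i$ and multiply the constraint by $\sqrt\beta$. Thus, in this section and the next, $\alpha_i=\beta=1$. Then $\|A\|\le1$, the map $I-\nabla f$ is nonexpansive, and
\begin{equation}\label{smooth}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\tfrac12\|y-x\|^2-\tfrac12\|A(y-x)\|^2 .
\end{equation}

\subsection{A Penalty along the Multiplier}\label{sec-kink}

For $w=(x,\lambda)$, let $\T(w)=(\partial F(x)+A^*\lambda,\,-r(x))$. This operator is maximal monotone, and its zeros form the closed convex set $W^*$ of KKT points. If $g\in\T(x,\lambda)$, then $\res(x,\lambda)\le\|g\|$, and convexity gives
\begin{equation}\label{value}
F(x)-F(x')\le\ip{\lambda}{r(x')-r(x)}+\|g\|\|x-x'\|\quad\text{for all }x'.
\end{equation}

For a vector $e=(0,\nu)$, let $\T_e$ be the same operator for the objective $F(x)+|\ip{\nu}{r(x)}|$, and let $R_{e,N}=(I+N\T_e)^{-1}$ be its resolvent. We call $(w,\tau,g)$ an \emph{$e$-triple} if $|\tau|\le1$ and $g\in\T(w+\tau e)$. Note that then $\ip eg=-\ip{\nu}{r(x)}$. The \emph{defect} of the triple is
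\[
\pi=|\ip eg|+\tau\ip eg=\max_{|\tau'|\le1}(\tau-\tau')\ip eg\ge0 .
\]
By the sum rule for subdifferentials, $g\in\T_e(w)$ if and only if $(w,\tau,g)$ is an $e$-triple of defect zero for some $\tau$. Our approximations of $R_{e,N}(z)$ are $e$-triples with
\begin{equation}\label{accuracy}
\|Ng+w-z\|\le\omega,\qquad N\pi\le\omega^2 .
\end{equation}

\begin{lemma}\label{lem-triple}
Let $(w,\tau,g)$ be an $e$-triple and $N>0$. Then, for every $z$,
\begin{equation}\label{close}
\|w-R_{e,N}(z)\|\le\|Ng+w-z\|+\sqrt{N\pi}.
\end{equation}
If (\ref{accuracy}) holds, then for every $w^*\in W^*$,
\begin{equation}\label{fejer}
\|z-Ng-w^*\|^2\le\|z-w^*\|^2-\tfrac12N^2\|g\|^2-2N|\ip eg|+4\omega^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $R=R_{e,N}(z)$ and $g^*=(z-R)/N$, and let $(R,\tau^*,g^*)$ have defect zero. The monotonicity of $\T$ gives
\[
\ip{g-g^*}{w-R}\ge-(\tau-\tau^*)\ip{e}{g-g^*}\ge-\pi .
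\]
Hence $\|w-R\|^2\le\ip{Ng+w-z}{w-R}+N\pi$, which implies (\ref{close}).

Monotonicity also gives $\ip{g}{w-w^*}\ge-\tau\ip eg=|\ip eg|-\pi$. Insert this into the identity
\[
\|z-Ng-w^*\|^2=\|z-w^*\|^2-N^2\|g\|^2-2N\ip{g}{w-w^*}+2N\ip{g}{Ng+w-z},
\]
and bound the last term by $\frac12N^2\|g\|^2+2\omega^2$.
\end{proof}

For $e=0$, inequality (\ref{fejer}) is the usual estimate for the proximal method of multipliers \cite{Roc} in the extragradient form of Solodov and Svaiter \cite{SS}. The penalty adds the term $2N|\ip eg|$. Thus $N|\ip{\nu}{r(x)}|$ is paid for by a decrease of the \emph{squared} distance to $w^*$.

\subsection{The Algorithm}\label{sec-alg}

Three nested routines produce a triple satisfying (\ref{accuracy}).

\paragraph{\textsc{Run}$(w,\xi,t,\delta)$.} Let $\xi=(\xi_x,\xi_\lambda)$. Starting from $w^0=w$, compute $w^j=(x^j,\lambda^j)$ by
\begin{equation}\label{ladmm}
\begin{aligned}
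\bar\lambda^j&=\lambda^{j-1}+r(x^{j-1})+\xi_\lambda,\\
x^j&=\Prox_h\big(x^{j-1}-\nabla f(x^{j-1})-A^*\bar\lambda^j+\xi_x\big),\\
\lambda^j&=\lambda^{j-1}+r(x^j)+\xi_\lambda .
\end{aligned}
\end{equation}
The superscripts are local to this routine. Stop at the first $l$ such that $l=t$ or $\|w^l-w\|\ge\delta$, and return
\[
p=\frac{w-w^l}{l},\qquad u=\frac1l\sum_{j=1}^l(x^j,\bar\lambda^j)-w .
\]
Iteration (\ref{ladmm}) is LADMM with parallel block updates \cite{CT,LLL}, applied to the operator $\T-\xi$.

\paragraph{\textsc{Contract}$(e,N,z,y,\delta)$.} This routine improves a point $y$ that lies within $\delta$ of $R_{e,N}(z)$. Let $c_0\ge1$ be the absolute constant fixed in the proof of Lemma \ref{lem-contract}, and set
\[
m=3+\frac{\|e\|+\|z-y\|}{\delta},\qquad n=\lceil c_0\log m\rceil,\qquad \theta=\frac1{2n},\qquad t=\Big\lceil\frac{c_0^2N}{n^2}\Big\rceil .
\]
Start from $v_0=(y/\delta,0)$ and $Q_0=I$. For $k=0,\dots,n^2-1$, write $v_k=(w_k/\delta,\tau_k)$ and $\xi=(z-w_k)/N$. Compute $(p,u)=\textsc{Run}(w_k+\tau_ke,\xi,t,\delta)$ and
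\[
a_k=(a_k',a_k'')=\big(\delta(p-u/N),\ \ip{e}{p+\xi}\big).
\]
If $a_k=0$, return $w_k$. Otherwise put
\begin{equation}\label{dilation}
\hat a_k=\frac{a_k}{\|a_k\|_{Q_k^{-1}}},\qquad Q_{k+1}=Q_k+\theta\hat a_k\hat a_k^*,\qquad v_{k+1}=\Pi_{k+1}\big(v_k-2\theta Q_{k+1}^{-1}\hat a_k\big).
\end{equation}
Here $\|v\|_Q^2=\ip{v}{Qv}$, and $\Pi_{k+1}$ is the projection onto the slab $\{|\tau|\le1\}$ in the norm $\|\cdot\|_{Q_{k+1}}$. At the end, return the mean of $w_0,\dots,w_{n^2-1}$.

Update (\ref{dilation}) is a space dilation with a small coefficient, an idea taken from the subgradient ellipsoid method of Rodomanov and Nesterov \cite{RN}. We use it to search for the scalar $\tau$ at an additive cost. A bisection around a full solver would multiply the cost.

\paragraph{\textsc{Solve}$(e,N,z,\delta,\omega)$.} Let $e=(0,\nu)$ and $N=2^J$, and put $\delta_j=4^{-j}\omega/20$.
\begin{enumerate}
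\item Start from $y=z$ with radius $\delta$. Apply \textsc{Contract} repeatedly, dividing the radius by $4$ each time, until the radius is at most $\delta_0$. Call the result $y_0$, and set $\bar z_0=z$.
\item For $j=0,\dots,J-1$, set $\bar z_{j+1}=(\bar z_j+y_j)/2$ and
\[
y_{j+1}=\textsc{Contract}(e,N/2^{j+1},\bar z_{j+1},y_j,\delta_j).
\]
\item Write $y_J=(x,\lambda)$ and $\xi=\bar z_J-y_J$, and define
\[
x(\tau)=\Prox_h\big(x-\nabla f(x)-A^*(\lambda+\tau\nu)+\xi_x\big),\qquad \phi(\tau)=\ip{\nu}{r(x(\tau))}.
\]
If $\phi(1)\ge0$, take $\tau=1$. Otherwise, if $\phi(-1)\le0$, take $\tau=-1$. In the remaining case, bisect $[-1,1]$ until $|\phi(\tau)|\le\delta_J^2/2$. Return $(w,\tau,g)$ with
\[
w=(x(\tau),\lambda),\qquad g=\big(\xi_x+x-x(\tau)+\nabla f(x(\tau))-\nabla f(x),\ -r(x(\tau))\big).
\]
\end{enumerate}
Part 2 is the recursive regularization of \cite{AZ,LOZ}, which turns a small distance into a small residual without a logarithmic loss.

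Algorithm \ref{alg} calls \textsc{Solve} twice per stage, once with the penalty along the current multiplier and once without it. The second call is needed only for Section \ref{sec-eb}. Stage $0$ counts as a success, with $\tau_0=0$ and $\nu_0=0$. If $\rho_0=0$, the starting point is a KKT point and we stop.

\begin{algorithm}[ht]
\caption{LADMM with Summable Error (LADMM-SE)}\label{alg}
\begin{algorithmic}
\STATE Stage $0$: compute $\hat x_0=\Prox_h(x^0-\nabla f(x^0))$ and output $w_0=(\hat x_0,0)$.
\STATE $g_0=\big(x^0-\hat x_0+\nabla f(\hat x_0)-\nabla f(x^0),\,-r(\hat x_0)\big)$, \ $\rho_0=\|\hat x_0-x^0\|+\|g_0\|$.
\STATE $z_0=z_1=(x^0,0)$, \ $N_0=N_1=1$, \ $\rho_1=\frac34\rho_0$.
\FOR{stages $s=1,2,\dots$}
\STATE Let $\nu_s$ be the multiplier part of $z_s$, \ $e_s=(0,\nu_s)$, \ $\omega_s=\rho_s/128$.
\STATE $(w_s,\tau_s,g_s)=\textsc{Solve}(e_s,N_s,z_s,16\rho_s,\omega_s)$.
\STATE $(w_s^\circ,\tau_s^\circ,g_s^\circ)=\textsc{Solve}(0,N_s,z_s,16\rho_s,\omega_s)$.
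\STATE $z_{s+1}=z_s-N_s(g_s+g_s^\circ)/2$.
\STATE $\Delta_s^2=N_s^2(\|g_s\|^2+\|g_s^\circ\|^2)+N_s|\ip{e_s}{g_s}|$.
\IF{$\Delta_s\le\rho_s$}
\STATE Success: output $(\hat x_s,\hat\lambda_s)=w_s+\tau_se_s$, and set $\rho_{s+1}=\frac34\rho_s$, \ $N_{s+1}=N_s$.
\ELSE
\STATE Failure: set $\rho_{s+1}=16\rho_s$, \ $N_{s+1}=2N_s$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Every $\hat x_s$ is a value of $\Prox_h$. In the original variables, the step size of this mapping is the constant $1/\alpha_i$ in block $i$.

\subsection{The Convergence Rate Analysis}\label{sec-rate}

The main step is to show that the penalty adds only a polylogarithmic term to the cost of a resolvent.

\begin{proposition}\label{prop-solve}
Let $N=2^J\ge1$, $0<\omega\le\delta$ and $\|R_{e,N}(z)-z\|\le\delta$. Then \textsc{Solve} returns an $e$-triple satisfying (\ref{accuracy}). Its number of steps is
\[
\lesssim N\log\frac{2\delta}{\omega}+\log^3\Big(2+N+\frac{\|e\|+\delta}{\omega}\Big).
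\]
\end{proposition}

We need one lemma for each of the two inner routines.

\begin{lemma}\label{lem-run}
The output of \textsc{Run} satisfies $\|u\|\le3\delta+2\|p\|$. Moreover, whenever $g'\in\T(w')$,
\begin{equation}\label{runcut}
\ip{g'-\xi}{w+u-w'}\le\ip{p}{w-w'}-\tfrac l2\|p\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Replacing $f$ by $f-\ip{\xi_x}{\cdot}$ and $b$ by $b-\xi_\lambda$, we may assume $\xi=0$. Write $w'=(x',\lambda')$. The optimality condition for $x^j$, the convexity of $f$ and (\ref{smooth}) give
\[
\Lag(x^j,\bar\lambda^j)-\Lag(x',\bar\lambda^j)\le\tfrac12\|x^{j-1}-x'\|^2-\tfrac12\|x^j-x'\|^2-\tfrac12\|A(x^j-x^{j-1})\|^2 .
\]
Since $\lambda^j-\bar\lambda^j=A(x^j-x^{j-1})$, we also have
\begin{align*}
\Lag(x^j,\lambda')-\Lag(x^j,\bar\lambda^j)&=\ip{\lambda'-\bar\lambda^j}{\lambda^j-\lambda^{j-1}}\\
&\le\tfrac12\|\lambda^{j-1}-\lambda'\|^2-\tfrac12\|\lambda^j-\lambda'\|^2+\tfrac12\|A(x^j-x^{j-1})\|^2 .
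\end{align*}
By convexity, the sum of the two left sides is at least $\ip{g'}{(x^j,\bar\lambda^j)-w'}$. Averaging over $j$ and substituting $w^l=w-lp$ gives (\ref{runcut}).

Next, $\|(x^j,\bar\lambda^j)-w\|\le\|w^j-w\|+\|w^j-w^{j-1}\|\le2\|w^j-w\|+\delta$. This is at most $3\delta$ for $j<l$ and equals $2l\|p\|+\delta$ for $j=l$. Averaging gives the bound on $u$.
\end{proof}

\begin{lemma}\label{lem-contract}
Let $N\ge1$, $R=R_{e,N}(z)$ and $\|y-R\|\le\delta$. Then \textsc{Contract} returns a point within $\delta/4$ of $R$, using $\lesssim N+\log^2m$ steps.
\end{lemma}
\begin{proof}
The number of steps is at most $n^2t\le c_0^2N+n^2$. For the accuracy, we show that most of the $w_k$ are close to $R$.

\emph{A valid cut.} Let $g^*=(z-R)/N$, let $(R,\tau^*,g^*)$ have defect zero, and put $v^*=(R/\delta,\tau^*)$. Apply (\ref{runcut}) with $w'=R+\tau^*e$ and $g'=g^*$. We have $g^*-\xi=(w_k-R)/N$ and $(\tau_k-\tau^*)\ip{e}{g^*}\ge0$. Rearranging gives
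\begin{equation}\label{cut}
\ip{a_k}{v_k-v^*}\ge\frac{\|w_k-R\|^2}{N}+\frac l2\|p\|^2 .
\end{equation}
In particular, $a_k=0$ implies $w_k=R$. We may thus assume that all $a_k$ are nonzero.

\emph{A potential.} Let $\sigma_k=\ip{\hat a_k}{v_k-v^*}$ and $V_k=\|v_k-v^*\|_{Q_k}^2$. Then $V_0\le2$ and $0\le\sigma_k\le\sqrt{V_k}$. As $v^*$ lies in the slab,
\[
V_{k+1}\le V_k+\theta\sigma_k^2-4\theta\sigma_k+4\theta^2 .
\]
If $V_k\le3$, then $\sigma_k\le2$ and $V_{k+1}\le V_k-\sigma_k/n+1/n^2$. By induction $V_k\le2+k/n^2\le3$. Since $Q_k\succeq I$, we obtain
\begin{equation}\label{potential}
\|w_k-R\|\le2\delta,\qquad \sigma_k\le2,\qquad \sum_k\sigma_k\le3n .
\end{equation}

\emph{Far indices.} Call $k$ far if $\|w_k-R\|>\delta/8$. For such $k$, the right side of (\ref{cut}) is at least
\[
\Gamma=\frac{\delta^2}{64N}+\frac l2\|p\|^2 .
\]
If $l<t$, then $l\|p\|\ge\delta$, so $\delta\|p\|\le2\Gamma$. If $l=t$, the AM--GM inequality gives $\delta\|p\|\le6\sqrt{N/t}\,\Gamma$. Since $n\ge c_0$, in both cases $\delta\|p\|\le6(n/c_0)\Gamma$. Using Lemma \ref{lem-run}, $\|e\|\le m\delta$ and $\|\xi\|\le m\delta/N$, we get
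\[
\|a_k'\|\le3\delta\|p\|+\frac{3\delta^2}{N}\le\frac{210n}{c_0}\Gamma,\qquad
|a_k''|\le m\delta\|p\|+\frac{m^2\delta^2}{N}\le70nm^2\Gamma .
\]
After normalization, the components of $\hat a_k$ therefore satisfy
\[
\|\hat a_k'\|\le\frac{210n}{c_0}\sigma_k,\qquad |\hat a_k''|\le140nm^2 .
\]
By (\ref{potential}), at most $1260n^2/c_0$ far indices have $\|\hat a_k'\|\ge1/2$.

Let $\mathcal I$ be the set of the other far indices, and let $\tilde Q=I+\theta\sum_{k\in\mathcal I}\hat a_k\hat a_k^*$. We take determinants on the span of the $\hat a_k$ and the $\tau$-axis. Just before the term with index $k$ is added, the partial sum is $\preceq Q_k$. Hence that term multiplies the determinant by at least $1+\theta$. On the other hand, Fischer's inequality bounds $\det\tilde Q$ by the determinant of its $w$-block times its $\tau\tau$-entry. Each term multiplies the determinant of the $w$-block by at most $1+\theta\|\hat a_k'\|^2\le1+\theta/4$. Thus
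\[
(1+\theta)^{|\mathcal I|}\le\det\tilde Q\le(1+\theta/4)^{|\mathcal I|}\big(1+\theta n^2(140nm^2)^2\big).
\]
Since $\log\frac{1+\theta}{1+\theta/4}\ge\theta/2$, it follows that $|\mathcal I|\le4n\log(1+9800n^3m^4)$.

The fraction of far indices is therefore at most
\[
\frac{1260}{c_0}+\frac4n\log(1+9800n^3m^4).
\]
Because $n\ge c_0\log m\ge c_0$, this tends to zero as $c_0\to\infty$, uniformly in $m\ge3$. Fix $c_0$ so that it is at most $1/16$. By (\ref{potential}), the mean of the $w_k$ is then within $\delta/8+2\delta/16=\delta/4$ of $R$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-solve}]
Let $\mathcal B_j(w)=\T_e(w)+2^j(w-\bar z_j)/N$. Its zero is $R_j=R_{e,N/2^j}(\bar z_j)$, and
\begin{equation}\label{recursion}
\mathcal B_{j+1}(w)=\mathcal B_j(w)+2^j(w-y_j)/N .
\end{equation}
The monotonicity of $\mathcal B_j$ gives $\ip{y_j-R_{j+1}}{R_{j+1}-R_j}\ge0$, so $\|y_j-R_{j+1}\|\le\|y_j-R_j\|$. By Lemma \ref{lem-contract} and induction, $\|y_j-R_j\|\le\delta_j$ for all $j$. Hence $\|y_{j+1}-y_j\|\le\frac54\delta_j$ and $\|y_j-R_J\|\le\frac53\delta_j$. Put $g^*=\bar z_J-R_J\in\T_e(R_J)$. Summing the affine terms in (\ref{recursion}) yields
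\begin{equation}\label{exactres}
\|Ng^*+R_J-z\|=\Big\|\sum_{j<J}2^j(R_J-y_j)\Big\|\le4\delta_0 .
\end{equation}

The optimality condition for $x(\tau)$ shows that the output is an $e$-triple. Its defect is $\pi=|\phi(\tau)|-\tau\phi(\tau)\le\delta_J^2$. Write $R_J=(x^R,\lambda^R)$, and let $(R_J,\tau^*,g^*)$ have defect zero. Then
\[
x^R=\Prox_h\big(x^R-\nabla f(x^R)-A^*(\lambda^R+\tau^*\nu)+g_x^*\big),\qquad \|\xi-g^*\|\le\delta_J .
\]
Since $\Prox_h$ is firmly nonexpansive,
\[
\|x(\tau)-x^R\|^2\le3\delta_J\|x(\tau)-x^R\|+(\tau-\tau^*)\ip{e}{g-g^*}\le3\delta_J\|x(\tau)-x^R\|+\delta_J^2 .
\]
Thus $\|x(\tau)-x^R\|\le4\delta_J$, which gives $\|w-R_J\|\le5\delta_J$ and $\|g-g^*\|\le10\delta_J$. With (\ref{exactres}) and $\delta_J=\delta_0/N^2$, we obtain $\|Ng+w-z\|\le19\delta_0$ and $N\pi\le\delta_0^2$. This proves (\ref{accuracy}).

To count the steps, let $\ell=\log(2+N+(\|e\|+\delta)/\omega)$. All points passed to \textsc{Contract} lie within $3\delta$ of $z$, and all radii are at least $\delta_J$. So $\log m\lesssim\ell$ in every call. Part 1 makes $\lesssim\log(2\delta/\omega)$ calls with parameter $N$. Part 2 makes $J\lesssim\ell$ calls whose parameters sum to less than $N$. Part 3 takes $\lesssim\ell$ steps because $\phi$ is $\|\nu\|^2$-Lipschitz. Lemma \ref{lem-contract} now gives the stated count.
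\end{proof}

We turn to the outer loop. Let $K_j$ be the number of steps taken by the end of stage $j$, so that $K_0=1$. Define
\[
\eta_s=\frac{\rho_s}{N_s},\qquad M_j=\sum_{l=0}^jN_l+(j+1)^4 .
\]
A success multiplies $\eta_s$ by $3/4$, and a failure multiplies it by $8$.

\begin{proposition}\label{prop-outer}
Every call of \textsc{Solve} in Algorithm \ref{alg} satisfies the hypothesis of Proposition \ref{prop-solve}. Moreover,
\[
\|z_{s+1}-z_s\|\le17\rho_s,\qquad \sum_{s\ge0}\rho_s^2\lesssim D^2,\qquad K_j\lesssim M_j .
\]
The sequence $z_s$ is bounded, and infinitely many stages succeed.
\end{proposition}
\begin{proof}
We prove by induction that $\|R_{e,N_s}(z_s)-z_s\|\le16\rho_s$ for $e\in\{0,e_s\}$. For $s=1$ we have $e_1=0$, and (\ref{close}) applied to $(w_0,0,g_0)$ gives the bound $2\rho_0\le16\rho_1$.

Assume the claim at stage $s$, and let $\mu=N_s\max\{\|g_s\|,\|g_s^\circ\|\}$. By (\ref{accuracy}) and (\ref{close}),
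\begin{equation}\label{mu}
\|z_{s+1}-z_s\|\le\mu\le16\rho_s+3\omega_s\le17\rho_s .
\end{equation}
Let $(e,e')$ be $(e_s,e_{s+1})$ or $(0,0)$, and let $(w,\tau,g)$ be the corresponding triple of stage $s$. Then $\|e'-e\|\le\mu$. With $w'=w+\tau(e-e')$, the triple $(w',\tau,g)$ is an $e'$-triple of defect $\pi'\le\pi+2\mu\|g\|$. Furthermore,
\[
\|w'-z_{s+1}\|\le3\mu+\omega_s,\qquad N_{s+1}\|g\|\le2\mu,\qquad N_{s+1}\pi'\le2\omega_s^2+4\mu^2 .
\]
So (\ref{close}) gives $\|R_{e',N_{s+1}}(z_{s+1})-z_{s+1}\|\le10\mu+4\omega_s$. After a success $\mu\le\rho_s$, and this bound is at most $12\rho_s=16\rho_{s+1}$. After a failure it is at most $171\rho_s\le16\rho_{s+1}$. This completes the induction.

Apply (\ref{fejer}) to both triples and use the convexity of the squared norm. For every $w^*\in W^*$ and $s\ge1$,
\begin{equation}\label{outerfejer}
\|z_{s+1}-w^*\|^2\le\|z_s-w^*\|^2-\tfrac14\Delta_s^2+4\omega_s^2 .
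\end{equation}
Let $\Sigma=\sum_{s=1}^S\rho_s^2$. Summing (\ref{outerfejer}) gives $\sum_{s=1}^S\Delta_s^2\le4D^2+\Sigma/1024$. The update rule gives $\rho_{s+1}^2\le\frac9{16}\rho_s^2+256\Delta_s^2$. Therefore
\[
\Sigma\le\rho_1^2+\tfrac9{16}\Sigma+1024D^2+\tfrac14\Sigma .
\]
From $x^*=\Prox_h(x^*-\nabla f(x^*)-A^*\lambda^*)$ we get $\|\hat x_0-x^*\|\le2D$, and so $\rho_0\le8D$. Hence $\sum_s\rho_s^2\lesssim D^2$. It follows from (\ref{outerfejer}) that $z_s$ is bounded. An infinite run of failures is impossible because $\rho_s$ is bounded.

Finally, $N_s\le2^s$ and $\|e_s\|\le17\sum_{l<s}\rho_l\lesssim(4/3)^s\rho_s$. By Proposition \ref{prop-solve}, stage $s$ takes $\lesssim N_s+(s+1)^3$ steps.
\end{proof}

The center $z_s$ may be much farther than $\rho_s$ from $W^*$. For this reason we compare each output with the next output, and not directly with $x^*$.

\begin{proposition}\label{prop-value}
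If $K_{j-1}\le K<K_j$, then
\[
\res(x^K,\lambda^K)\le\tfrac43\eta_j,\qquad |F(x^K)-F^*|\lesssim\sum_{i\ge j}\rho_i\eta_i .
\]
\end{proposition}
\begin{proof}
At a successful stage $s$, including $s=0$, we have $g_s\in\T(\hat x_s,\hat\lambda_s)$ and
\begin{equation}\label{success}
\|r(\hat x_s)\|\le\|g_s\|\le\eta_s,\qquad |\ip{\nu_s}{r(\hat x_s)}|\le\rho_s\eta_s,\qquad \|w_s-z_s\|\le2\rho_s .
\end{equation}
Let $s<s'$ be consecutive successes. Then $\rho_s\le\frac43\rho_{s'}$ and $\eta_s\le\frac43\eta_{s'}$. The radii grow geometrically between these stages, so $\|z_{s'}-z_s\|\lesssim\rho_{s'}$. By (\ref{success}), for all $i,k\in\{s,s'\}$,
\[
\|\hat x_i-\hat x_k\|\lesssim\rho_{s'},\qquad \|\hat\lambda_i-(1+\tau_i)\nu_k\|\lesssim\rho_{s'} .
\]
Using (\ref{success}) again, we get $|\ip{\hat\lambda_i}{r(\hat x_k)}|\lesssim\rho_{s'}\eta_{s'}$. Applying (\ref{value}) in both directions gives
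\begin{equation}\label{increment}
|F(\hat x_s)-F(\hat x_{s'})|\lesssim\rho_{s'}\eta_{s'} .
\end{equation}

The outputs are bounded and $\eta_s\le\rho_s\to0$. Hence (\ref{value}), applied in both directions to an output and a KKT point, shows that $F(\hat x_s)\to F^*$ along the successes.

Now let $s$ be the last success before stage $j$. Then $x^K=\hat x_s$ and $\eta_s\le\frac43\eta_j$. All later successes have index at least $j$, so summing (\ref{increment}) over them proves the objective bound.
\end{proof}

It remains to relate $\eta_i$ to the number of steps. We state the next lemma with a parameter $\gamma$ for use in Section \ref{sec-eb}.

\begin{lemma}\label{lem-clock}
Let $\gamma\ge0$, $Y_s=\rho_sN_s^\gamma$ and $\chi=(3/4)^{1/8}$. For $l\le i$,
\[
N_l^{1+\gamma}\eta_i\le\chi^{i-l}\max\{Y_l,Y_i\}.
\]
\end{lemma}
\begin{proof}
Suppose that $k$ of the stages $l,\dots,i-1$ fail. The left side equals both $2^{-(1+\gamma)k}Y_i$ and $8^k(3/4)^{i-l-k}Y_l$. The geometric mean of these two expressions, with weights $7/8$ and $1/8$, is at most $2^{-k/2}\chi^{i-l-k}\max\{Y_l,Y_i\}$. Finally, $2^{-1/2}\le\chi$.
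\end{proof}

\begin{theorem}\label{thm-main}
Assume that problem (\ref{problem}) has a KKT point. There is a nonincreasing sequence $(\varepsilon_K)_{K\ge1}$ with
\[
\sum_{K=1}^\infty\varepsilon_K\le cD^2,
\]
where $c$ is an absolute constant, such that for all $K\ge1$ the nonergodic outputs of Algorithm \ref{alg} satisfy
\[
|F(x^K)-F^*|\le\varepsilon_K,\qquad \beta\|Ax^K-b\|^2\le\res(x^K,\lambda^K)^2\le\frac{\varepsilon_K}{K}.
\]
\end{theorem}
\begin{proof}
For $K_{j-1}\le K<K_j$, define
\begin{equation}\label{eps}
\varepsilon_K=c_1\sum_{i\ge j}M_i\eta_i^2 .
\end{equation}
This sequence is nonincreasing. We have $\rho_i\eta_i=N_i\eta_i^2\le M_i\eta_i^2$ and $K\lesssim M_j$. So Proposition \ref{prop-value} gives both error bounds for a large enough absolute constant $c_1$.

Exchanging the order of summation,
\[
\sum_K\varepsilon_K\le c_1\sum_iK_iM_i\eta_i^2\lesssim\sum_i(M_i\eta_i)^2 .
\]
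Lemma \ref{lem-clock} with $\gamma=0$, together with $N_0=1$, yields
\[
M_i\eta_i\le\sum_{l\le i}\chi^{i-l}(\rho_l+\rho_i)+(i+1)^4\chi^i(\rho_0+\rho_i).
\]
By Young's convolution inequality, $\sum_i(M_i\eta_i)^2\lesssim\sum_i\rho_i^2$. This is $\lesssim D^2$ by Proposition \ref{prop-outer}.
\end{proof}

Since $\varepsilon_K$ is nonincreasing, $\varepsilon_K\le cD^2/K$. This recovers (\ref{LLbound}) up to the constant. Summability also gives $K\varepsilon_K\to0$ and $\liminf_K(K\log K)\varepsilon_K=0$.

For a nonzero initial multiplier, the objective bound of \cite{LL} contains a term proportional to $\|\lambda^*\|\delta/K$, where $\delta$ is the initial distance to the KKT point. This term dominates for a good warm start. When a bound on $\delta$ is known, one call of \textsc{Solve} removes it.

\begin{corollary}
Let $z=(x^0,\nu)$ lie within $\delta>0$ of a KKT point, let $e=(0,\nu)$, and let $N$ be a power of two. Then $\textsc{Solve}(e,N,z,\delta,\delta)$ takes $\lesssim N+\log^3(2+\|\nu\|/\delta)$ steps. Its primal output $\hat x$ satisfies $|F(\hat x)-F^*|\lesssim\delta^2/N$ and $\|r(\hat x)\|\lesssim\delta/N$.
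\end{corollary}
\begin{proof}
A KKT point is a zero of $\T_e$, so $\|R_{e,N}(z)-z\|\le\delta$ and Proposition \ref{prop-solve} applies. By (\ref{accuracy}) and (\ref{fejer}), we have $N\|g\|+\|w-z\|\lesssim\delta$ and $N|\ip{\nu}{r(\hat x)}|\lesssim\delta^2$. Both $\lambda^*$ and the multiplier part of $w+\tau e$ are at distance $\lesssim\delta$ from the segment $[0,2\nu]$. Now apply (\ref{value}) in both directions.
\end{proof}

\subsection{Remarks on the Choice of the Algorithms}\label{sec-tips}

Theorem \ref{thm-main} concerns a new method, and we make no claim that ALADMM-NE has summable errors. Besides a bounded number of vector operations per step, stage $s$ stores $O(s^2)$ vectors and performs a number of vector operations polynomial in $s$. The absolute constants are large and we have run no experiments. The result should thus be read as a complexity theorem.

The constants $L_i$ enter our bound as they do in \cite{LL}. We do not obtain the finer $L_i/K^2$ dependence of \cite{OCLP,LZ}, so those bounds can be better in the early iterations when $L_i\gg\beta\|A_i\|^2$.

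\section{Faster Rates under an Error Bound}\label{sec-eb}

We say that problem (\ref{problem}) has an \emph{error bound of order $q\in(0,1)$} if, for every bounded set $\Omega$, there is a $\kappa$ such that
\begin{equation}\label{eb}
\dist(w,W^*)\le\kappa\|g\|^q\qquad\text{for all }w\in\Omega\text{ and }g\in\T(w).
\end{equation}
The proof below uses (\ref{eb}) only on one bounded set containing the iterates.

On such a set, (\ref{eb}) holds with some $q$ for every finite-dimensional semialgebraic problem. This follows from the \L ojasiewicz inequality \cite{BCR}, applied on a compact part of the graph of $\T$. Examples are quadratic losses with $\ell_1$, group or nuclear norm regularizers.

\begin{theorem}\label{thm-eb}
Under an error bound of order $q$, the outputs of Algorithm \ref{alg} satisfy
\[
|F(x^K)-F^*|=O\big(K^{-\frac{1+q}{1-q}}\big),\qquad \res(x^K,\lambda^K)=O\big(K^{-\frac1{1-q}}\big).
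\]
The constants depend on the instance. The algorithm uses neither $q$ nor $\kappa$.
\end{theorem}
\begin{proof}
Let $\gamma=q/(1-q)$, $Y_s=\rho_sN_s^\gamma$ and $\psi_s=\dist(z_s,W^*)/\rho_s$. We first show that $Y_s$ is bounded. By (\ref{outerfejer}), stage $s$ can fail only if $\psi_s>1/3$.

The points $w_s^\circ$ are bounded, and $\|g_s^\circ\|\le17\eta_s$ by (\ref{mu}). Also $\eta_s^q=\rho_sY_s^{q-1}$. So (\ref{eb}) gives a number $\bar Y$ such that $\dist(w_s^\circ,W^*)\le\omega_s$ whenever $Y_s\ge\bar Y$. For such $s$ we have $\psi_s\le18$. Moreover, (\ref{accuracy}) and (\ref{fejer}) give
\[
\dist(z_s-N_sg_s^\circ,W^*)\le2\omega_s,\qquad \dist(z_s-N_sg_s,W^*)\le\dist(z_s,W^*)+2\omega_s .
\]
Average these inequalities and divide by $\rho_{s+1}\ge\frac34\rho_s$. The result is $\psi_{s+1}\le\frac23\psi_s+\frac1{48}$.

Since $18(2/3)^{11}+1/16<1/3$, in any run of consecutive stages with $Y_s\ge\bar Y$ only the first eleven can fail. A success decreases $Y_s$, and a failure multiplies it by $2^{4+\gamma}$. Hence $Y_s$ is bounded.

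Lemma \ref{lem-clock} now gives $N_l\eta_i^{1/(1+\gamma)}=O(\chi^{(i-l)/(1+\gamma)})$ for $l\le i$. Sum this over $l\le j$, and use the case $l=0$ for the term $(j+1)^4$. We obtain $M_j^{1+\gamma}\eta_i=O(\chi^{i-j})$ for all $i\ge j$. Therefore
\[
M_j^{1+2\gamma}M_i\eta_i^2\le(M_j^{1+\gamma}\eta_i)(M_i^{1+\gamma}\eta_i)=O(\chi^{i-j}).
\]
By (\ref{eps}) and $K\lesssim M_j$, we conclude that $\varepsilon_K=O(K^{-1-2\gamma})$. Since $1+2\gamma=\frac{1+q}{1-q}$, Theorem \ref{thm-main} gives both rates.
\end{proof}

\section{Lower Complexity Bound}

In this section a \emph{method} is any deterministic algorithm that knows $F$, $b$ and $A_2$ completely and accesses $A_1$ through at most three products with $A_1$ or $A_1^*$ per step. Its outputs are arbitrary. We use the chain construction and resisting oracle of \cite{Nem,OX}, with one chain for each time scale and a hidden sign in each chain.

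\subsection{General Convex Problems}

\begin{theorem}\label{thm-lower}
Let $(\varepsilon_K)$ be nonnegative, nonincreasing and summable. For every method there is an instance of (\ref{problem}) with $f=0$, $\|A\|\le1$ and a KKT point satisfying
\[
\|x^*\|^2+\|\lambda^*\|^2\lesssim\sum_K\varepsilon_K,
\]
with the following property. For every $K\ge1$ there is a $k\in(K,4K]$ such that
\[
|F(x^k)-F^*|\ge\varepsilon_K,\qquad \|Ax^k-b\|^2\ge\frac{\varepsilon_K}{k}.
\]
The instance is finite-dimensional if only finitely many $\varepsilon_K$ are nonzero.
\end{theorem}
\begin{proof}
Take $F_2=0$ and $A_2=0$. For $s\ge1$, put
\[
\mu_s=7\sum_{j\ge s}3^{j-s}\varepsilon_{4^{j-1}} .
\]
Then $\mu_s\ge3\mu_{s+1}$, so $\sum_{j>s}\mu_j\le\mu_s/2$. By the monotonicity of $\varepsilon_K$, we also have $\sum_s4^s\mu_s\lesssim\sum_K\varepsilon_K$. The instance is the orthogonal sum of the following components, one for each $s$ with $\mu_s>0$.

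\emph{Component $s$.} Let $P=3\cdot4^s$, $n=2P+3$ and $\zeta=\sqrt{2\mu_s}$. Choose orthonormal vectors $v_1,\dots,v_n$ in $\mathbb R^{2n}$ and a sign $\sigma_s$. Define $Sv_i=v_{i+1}$ for $i<n$, except that $Sv_{P+2}=\sigma_sv_{P+3}$. Let $S$ vanish on the orthogonal complement of $v_1,\dots,v_{n-1}$. The component is
\[
\min_x\ \tfrac\zeta2\ip{v_n}{x},\quad s.t.\quad \tfrac12(I-S)x=\tfrac\zeta2v_1 .
\]
Its KKT point is $x^*=\zeta(I-S)^{-1}v_1$, $\lambda^*=-\zeta(I-S^*)^{-1}v_n$. Both vectors have squared norm $2n\mu_s$, and the optimal value is $\sigma_s\mu_s$. This gives the norm bound and $F^*=\sum_s\sigma_s\mu_s$.

\emph{The resisting oracle.} Fix $v_1$ and $v_n$ in advance, so that $F$ and $b$ are known. At the $j$-th product, for $j\le P$, choose $v_{j+1}$ and $v_{n-j}$. Every new chain vector is taken orthogonal to the earlier ones and to all queries made so far. The dimension $2n$ is large enough for this.

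The $j$-th query is then orthogonal to $v_{j+1},\dots,v_{n-j}$. Its images under $S$ and $S^*$ depend only on vectors already chosen, and not on $v_{P+2}$ or $\sigma_s$. We may assume that each step makes exactly three products. After step $k=4^s$, choose $v_{P+2}$ orthogonal also to the output $x^k$. Then choose $\sigma_s$ so that
\[
\Big|F(x^k)-\sum_{j\le s}\sigma_j\mu_j\Big|\ge\mu_s .
\]
Component $s$ is now fixed, consistently with all earlier answers.

\emph{The errors.} We have $|F(x^k)-F^*|\ge\mu_s/2\ge\varepsilon_{4^{s-1}}$. Moreover, the following sum telescopes:
\[
\sum_{i=1}^{P+2}\ip{r(x^k)}{v_i}=\tfrac12\big(\ip{x^k}{v_{P+2}}-\zeta\big)=-\tfrac\zeta2 .
\]
Hence $k\|r(x^k)\|^2\ge k\zeta^2/(4(P+2))\ge\mu_s/7\ge\varepsilon_{4^{s-1}}$. Given $K$, take $s$ with $4^{s-1}\le K<4^s$.
\end{proof}

Thus, on the general problem class, no property of the monotone error bound stronger than summability can be guaranteed in Theorem \ref{thm-main}.

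\subsection{Problems with an Error Bound}

\begin{proposition}\label{prop-lower}
Let $q\in(0,1)$. For every method there is an instance of (\ref{problem}) in Hilbert space, with a KKT point and an error bound of order $q$, such that $|F(x^k)-F^*|\ge k^{-(1+q)/(1-q)}$ for all $k=4^s$, $s\ge1$.
\end{proposition}
\begin{proof}
Use the construction above with $\varepsilon_K=K^{-1-2\gamma}$ and $\gamma=q/(1-q)$. In component $s$, let $B_s=\|x^*\|=\|\lambda^*\|$, which is of order $4^{-\gamma s}$. Add the indicator function of $\{\|x_1\|\le2B_s\}$ to $h_1$. Add a second block with $A_2=I$ and $h_2(x_2)=2B_s\|x_2\|$. Then $w^*=(x^*,0,\lambda^*)$ is a KKT point, $F^*$ is unchanged, and $F$ is still known in advance. So the lower bound on the objective error remains valid. It remains to verify (\ref{eb}).

Consider one component, and let $g\in\T(w)$. Then
\[
g=\big(A_1^*(\lambda-\lambda^*)+p_1,\ \lambda+p_2,\ -A_1(x_1-x^*)-x_2\big),
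\]
where $p_1$ is normal to the ball at $x_1$ and $p_2\in\partial h_2(x_2)$. Since $\|x_1\|\le2B_s$ and $\|p_2\|\le2B_s$,
\begin{equation}\label{coarse}
\|w-w^*\|\lesssim B_s+\|g\| .
\end{equation}
We claim that also $\|w-w^*\|\lesssim4^s\|g\|$. If $\|g\|\ge B_s$, this follows from (\ref{coarse}). Otherwise,
\[
B_s(\|p_1\|+\|x_2\|)\le\ip{p_1}{x_1-x^*}+\ip{p_2+\lambda^*}{x_2}=\ip{g}{w-w^*}\lesssim B_s\|g\| .
\]
The claim then follows from the formula for $g$ and $\|A_1^{-1}\|\le2n\lesssim4^s$.

Now use the claim for the components $s\le j$ and (\ref{coarse}) for the others. For the whole problem and every $j\ge0$, we get $\|w-w^*\|=O(4^j\|g\|+4^{-\gamma j})$. When $\|g\|\le1$, minimizing over $j$ gives $O(\|g\|^{\gamma/(1+\gamma)})=O(\|g\|^q)$. When $\|g\|>1$, inequality (\ref{eb}) is immediate on bounded sets.
\end{proof}

\section{Conclusions}

Under the assumptions of \cite{LL}, the nonergodic objective errors of a linearized splitting method can have a finite sum, bounded by a constant times the squared initial distance. The method penalizes the constraint error along the current multiplier and handles this penalty at an additive polylogarithmic cost. It keeps an $o(1/K)$ KKT residual, and it attains the optimal objective exponent under H\"older error bounds without tuning. We leave open whether a simple single-loop method has the same guarantees, and whether they can be combined with the $L_i/K^2$ dependence on the smooth terms.

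\end{document}
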